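# Sampling the Joint Class of Independent Convex Attributes Can Take Superpolynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-to-multi-label (S2M) sampling draws data with several prescribed attributes by filtering the output of a generator. Cho et al. argue that, for independent attributes, repeated latent adaptation can in principle reduce its cost from exponential to linear in the number $n$ of attributes. We show that no gradient-free sampler achieves this in general, even when every attribute is a convex region of the Gaussian latent space. We construct $n$ mutually independent convex attributes, each of probability close to $1/2$, whose joint class takes $\exp(\Omega(n^{1/20}))$ classifier evaluations to sample. The latent dimension is at most $\exp(n^{1.1})$. In contrast, independent convex attributes of probability at least $1/4$ that are symmetric about the origin can be sampled to constant accuracy with $\mathrm{poly}(n,\log D)$ evaluations in dimension $D$. This guarantee fails if independence is only approximate.

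## 1 Introduction

A pretrained generator can be steered toward a combination of attributes by evaluating classifiers on its output. Cho et al. [1] showed that single positive labels suffice to train such classifiers. Their S2M sampler takes time inversely proportional to the probability of the requested joint class. For independent attributes of probabilities $q_1,\dots,q_n$, this is $\prod_i q_i^{-1}$.

To avoid that cost, they impose the attributes one at a time and refit the latent distribution after each. Their analysis [1, Appendix C] replaces the product by the sum $\sum_iq_i^{-1}$, provided that every fit is close to its target. Can some fitting procedure, or a different sampler altogether, deliver this saving?

Some regularity is needed. If the $2^n$ label vectors are assigned to the orthants of $\mathbb R^n$ by a random permutation, the attributes are independent but the problem is unstructured search. A natural remedy is to assume that attributes are *convex*, so that interpolating between two latent codes with an attribute preserves it. Every intermediate target is then log-concave, and independence makes each one a warm start for the next.

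We show that these two properties are not enough. Our contributions are the following:

- We prove a superpolynomial lower bound for all gradient-free samplers on exactly independent convex attributes in high dimension.
- We give a sampler of cost $\mathrm{poly}(n,\log D)$ for independent convex attributes that are symmetric and have probability at least $1/4$.
- We show that the symmetric case becomes superpolynomially hard again under approximate independence.

## 2 Related Work

**Sampling from pretrained generators.** S2M builds on rejection and Metropolis–Hastings sampling for GANs [2, 3]. Gupta et al. [4] prove cryptographic hardness of posterior sampling with diffusion priors. Our bounds are unconditional and concern log-concave targets. Our positive result uses the known ideas of value-guided resampling [5] and unbiased random weights [6].

**Query complexity of log-concave sampling.** Given a suitable interior point, a Gaussian restricted to a convex body can be sampled with $\tilde O(D^{2.5})$ membership queries [7]. Lower bounds are known in terms of the Lipschitz constant [8], the condition number [9] and the dimension. The last include a nearly quadratic membership bound for uniform sampling [10] and a first-order bound of $\exp(\tilde\Omega(\sqrt{\log D}))$ [11]. None of these promises that the target splits into independent constraints of constant probability that can be evaluated separately. We know of no earlier superpolynomial bound for convex attributes under that promise.

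**Convex sets in Gaussian space.** Symmetric convex sets are nonnegatively correlated [12]. Nakamura and Tsuji [13] proved that centered convex sets are independent only if they depend on orthogonal subspaces. Our Lemma 2 shows how far this rigidity fails without centering. Its proof uses the sign-change method for convex transformations of distributions [14]. Our hard function combines Nazarov's random body [15], used for query lower bounds by Chen et al. [16], with Nemirovski's staggered maximum [17].

## 3 Methods

### 3.1 Problem Setting

Let $\gamma_D$ be the standard Gaussian measure on the latent space $\mathbb R^D$. An *instance* consists of convex scores $s_1,\dots,s_n:\mathbb R^D\to\mathbb R$. The attributes and the target are

$$A_i=\{s_i\le0\},\qquad \nu=\gamma_D(\,\cdot\mid A_1\cap\dots\cap A_n).$$

A *query* at a point returns all $n$ scores exactly. A *sampler* is a randomized algorithm that makes adaptive queries and outputs a point. It knows the class of instances, and its computation is unrestricted. Its *error* is the total variation distance between its output law and $\nu$.

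This model contains S2M with ideal classifiers. Take the identity generator and the deterministic labels $y_i=1_{A_i}$, which satisfy the separability assumption of [1]. The optimal classifiers are functions of the labels and the class priors, so each proposal costs one query. Refitting the latent distribution costs nothing.

### 3.2 Independent Convex Attributes

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, there are $D\le\exp(n^{1.1})$ and $q\in(0.49,0.5)$ with the following property. Every sampler making at most $\exp(cn^{1/20})$ queries has error at least $0.9$ on some instance in $\mathbb R^D$ whose attributes are mutually independent, have probability exactly $q$, and contain the origin.*

*Proof.* See Appendix A. ∎

On these instances $\sum_iq_i^{-1}<3n$, and a point of the joint class is known in advance. Hence no family of proposals and no gradient-free fitting rule gives latent adaptation a polynomial cost on all of them.

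**A hard function.** We first build a convex function $f$ with $L$ scales and moderate exponential moments. A coarse scale is hidden until all finer scales have been lowered. Lowering it then requires a move large enough to undo that work, so the cost doubles with each scale.

**Making the attributes independent.** We let every attribute depend weakly on $f$, so that satisfying all of them forces $f$ to be small. This shared dependence correlates the labels. A quantile transformation removes the correlations of every order, but it need not preserve convexity. The main step is to apply it to the angle of a suitably *shifted* Gaussian vector, for which the transformation is convex.

### 3.3 Symmetric Attributes

An attribute is *symmetric* if $A_i=-A_i$.

**Theorem 2.** *For $0<\varepsilon\le1/2$, there is a sampler with $O(n^5\varepsilon^{-2}\log^3(nD/\varepsilon))$ queries that has error at most $\varepsilon$ on every instance whose attributes are symmetric, pairwise independent, and of probability at least $1/4$. It uses only the labels.*

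*Proof.* See Appendix B. ∎

At the dimension in Theorem 1, this cost is polynomial in $n$. The next result shows that it depends on independence being exact.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, whenever $C/n\le\eta\le1/2$, the following holds for some $D\le n+\exp(C(\eta n)^{2/5})$. Every sampler making at most $\exp(c(\eta n)^{1/5})$ queries has error at least $0.9$ on some instance in $\mathbb R^D$ with symmetric attributes, each of which has probability in $[1/2-\eta,1/2]$ given any values of all the other labels.*

*Proof.* See Appendix C. ∎

## 4 Limitations

The lower bounds are asymptotic and use very large latent spaces. In view of samplers with cost polynomial in $D$ [7], they describe a high-dimensional obstruction and do not predict running times on current GANs. They do not cover gradient queries. We also do not determine the optimal exponent: the complexity in Theorem 1 lies between $\exp(cn^{1/20})$ and the $O(q^{-n})$ of rejection sampling.

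## 5 Conclusion

Independence and convexity do not turn the product cost of multi-label sampling into a sum, or into any polynomial, for gradient-free samplers in high dimension. For symmetric attributes, exact independence forces an orthogonal decomposition of the latent space, and that decomposition permits efficient sampling.

## A Proof of Main Theorem

The proof rests on two lemmas. We write $\bar\Phi$ for the standard normal tail and $C$ for absolute constants.

**Lemma 1.** *For all sufficiently large integers $L$ and integers $B\ge8^L$, there are $d$ with $B\le d\le B^{88L}$, a random even convex function $f:\mathbb R^d\to[0,\infty)$ with $f(0)=0$, and a set $W$ determined by $f$, such that:*

*(a) $\mathbb E\int e^{2f}\,d\gamma_d\le e^{CL^5}$.*

*(b) $\operatorname{Var}\int\phi(f)\,d\gamma_d\le e^{-B}$ for every measurable $\phi:[0,\infty)\to[0,1]$.*

*(c) With probability at least $0.99$, $\int_{W^c}e^{-f/3}\,d\gamma_d<0.01\,\gamma_d(f=0)$.*

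*(d) An algorithm that evaluates $f$ at most $2^{L-1}$ times outputs a point of $W$ with probability at most $0.01$.*

*Proof.* Set

$$\Delta=10^5L^3,\quad \mu=\frac{\Delta^2}{72L},\quad t_\ell=B^{5(L+1-\ell)}\ \ (0\le\ell\le L),\quad M=2Bt_1^2,\quad d=M^8.$$

Let $U_1,\dots,U_L$ be independent Poisson processes on $\mathbb R^d$, where $U_\ell$ has intensity $\mu\gamma_d/(2\bar\Phi(t_\ell))$. For a unit vector $a$, define

$$S_\ell(a)=\max_{V\subset U_\ell,\ |V|\le B}\ \sum_{u\in V}t_\ell\big(|\langle u,a\rangle|-t_\ell\big),\qquad H(a)=\max_{1\le\ell\le L}\big(S_\ell(a)-\mu+(3L-\ell)\Delta\big).$$

With $\rho=|z|/\sqrt d$, let

$$f(z)=\tfrac14\Big(\rho\,\big(M+H(z/|z|)\big)-M\Big)_+,\qquad f(0)=0.$$

The function $|z|(M+H(z/|z|))$ is a maximum of functions $\kappa|z|+t_\ell\sum_{u\in V}|\langle u,z\rangle|$ with $\kappa\ge0$. So $f$ is even and convex.

Call $\{|\rho-1|\le M^{-2}\}$ the *shell*. Its complement has Gaussian measure at most $2e^{-M^4/2}$. Let $W$ be the part of the shell where $f\le L\Delta/4$.

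Call $u\in U_\ell$ *active* at $a$ if $|\langle u,a\rangle|>t_\ell$. For fixed $a$, the number of active points is Poisson with mean $\mu$. Their terms in $S_\ell(a)$ have density proportional to $e^{-x-x^2/(2t_\ell^2)}$ on $x>0$. This law is stochastically below $\mathrm{Exp}(1)$ and within $t_\ell^{-2}$ of it in total variation.

Let $X$ be a sum of $\mathrm{Poisson}(\mu)$ independent $\mathrm{Exp}(1)$ variables. Then $S_\ell(a)$ is stochastically below $X$ and within $2\mu/B$ of it in total variation. Since $\log\mathbb Ee^{\lambda X}=\mu\lambda/(1-\lambda)$, Chernoff's bound gives

$$\Pr(|X-\mu|>\Delta/3)\le2e^{-\Delta^2/(72\mu)}=2e^{-L}.\tag{1}$$

**Part (a).** On the shell, $2f\le\frac12+\frac34\max_\ell S_\ell$. The shell therefore contributes at most $2Le^{3\mu}$.

Everywhere, $2f\le\rho M(1+O)/2$, where $O$ is the largest overshoot $(|\langle u,a\rangle|-t_\ell)_+$ over all levels. Each active overshoot is stochastically below a half-normal variable, so $\mathbb Ee^{\lambda O}\le1+2L\mu e^{\lambda^2/2}$. Thus $\mathbb Ee^{2f(z)}\le e^{M^2(1+\rho^2)}$. By Cauchy–Schwarz, the complement of the shell contributes at most $2e^{3M^2-M^4/4}\le1$. Finally, $\mu=O(L^5)$.

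**Part (b).** Suppose $|\langle a,b\rangle|\le1/2$. A point active at both $a$ and $b$ satisfies $|\langle u,a\pm b\rangle|>2t_\ell$ for one choice of sign. The mean number of such points at level $\ell$ is at most

$$2\mu\,\bar\Phi(2t_\ell/\sqrt3)/\bar\Phi(t_\ell)\le2\mu e^{-t_\ell^2/6}.$$

Deleting them makes $H(a)$ and $H(b)$ independent. Hence $[0,1]$-valued functions of $H(a)$ and $H(b)$ have covariance at most $6L\mu e^{-B^{10}/6}$. Two independent uniform directions violate $|\langle a,b\rangle|\le1/2$ with probability at most $2e^{-d/8}$. Integrating the covariance proves (b).

**Part (c).** Put $x=3L\Delta$. Lowering the Poisson mean in $X$ to $\mu-2x$ has relative entropy at most $4x^2/\mu$. By Chebyshev's inequality, it gives the event $\{X\le\mu-x\}$ probability at least $1/2$. Data processing then yields

$$\Pr(X\le\mu-x)\ge\tfrac14e^{-8x^2/\mu}=\tfrac14e^{-5184L^3}.$$

On the shell, $f=0$ whenever every $S_\ell\le\mu-x$. So $\mathbb E\gamma_d(f=0)\ge e^{-5200L^4}$. By (b), $\gamma_d(f=0)\ge\frac12e^{-5200L^4}$ with probability at least $0.99$. For every $f$, on the other hand,

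$$\int_{W^c}e^{-f/3}\,d\gamma_d\le e^{-L\Delta/12}+2e^{-M^4/2}\le e^{-8000L^4}.$$

**Part (d).** Fix the algorithm's random seed and count its output as a final query. We may assume that it receives the values of $H$ at $m<2^L$ adaptively chosen unit vectors $a_1,\dots,a_m$. Say that a query *passes* level $\ell$ if $S_i\le\mu-\Delta/2$ there for all $i\le\ell$. Every query passes level $0$. A point of $W$ has $H\le L\Delta+1$, so its direction passes level $L$.

*Reduction to $\mathbb R^m$.* Apply Gram–Schmidt to the queries as they arrive, adding an arbitrary new basis vector when a query lies in the current span. Each basis vector depends only on the earlier coordinates of the Poisson points. The first $m$ coordinates of these points are therefore independent standard Gaussians. So we may take both the processes and the queries to lie in $\mathbb R^m$.

*Localization.* Delete from each $U_\ell$ the points with $|u|^2>t_\ell^2+B^2$. A point active at a fixed direction has $\mathbb E(|u|^2-t_\ell^2)\le m+1$. By Markov's inequality, the mean number of deleted active points is at most $\mu/B$. The run on the remaining points is independent of the deleted ones. Thus deletion changes some value $S_\ell(a_j)$ with probability at most $mL\mu/B$. From now on we use only the remaining points.

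Let $\operatorname{dist}(a,b)=\min|a\pm b|$ and $r_\ell=3B/t_\ell$. A point active at $a$ now has norm at most $2t_\ell$, and its component orthogonal to $a$ has norm at most $B$. This has two consequences.

- (i) If $\operatorname{dist}(a,b)>r_\ell$, then $S_\ell(a)$ and $S_\ell(b)$ depend on disjoint regions of $\mathbb R^m$. Indeed, a point $u$ active at $a$ has $\operatorname{dist}(a,u/|u|)\le\sqrt2B/t_\ell$.
- (ii) If $r=\operatorname{dist}(a,b)\le mr_{\ell-1}$, then $|S_\ell(a)-S_\ell(b)|\le1$. Indeed, $t_\ell r\le B^{-3}$, so each of the at most $B$ terms of an optimal sum changes by at most $t_\ell(Br+t_\ell r^2)\le1/B$.

*Simulation.* Process the pairs $(j,\ell)$ in lexicographic order. To *open* a pair is to reveal the points of $U_\ell$ active at $a_j$. Call the pair *fresh* if $a_j$ is at distance more than $r_\ell$ from every earlier query that opened level $\ell$. Open the pair unless it is fresh and $a_j$ does not pass level $\ell-1$. This rule depends only on revealed points. Answer each query by taking the maximum in $H$ over its opened levels.

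By (i), the value $S_\ell(a_j)$ of a fresh pair depends on an unexplored region. Given everything revealed, it has its unconditional law. By (1), outside an event of probability $mL(2e^{-L}+3\mu/B)$, every fresh pair satisfies

$$|S_\ell(a_j)-\mu|\le\Delta/3.\tag{2}$$

Assume (2). If $(j,\ell)$ is unopened, some opened level $i<\ell$ has $S_i(a_j)>\mu-\Delta/2$. Its term in $H$ exceeds that of level $\ell$. All simulated answers are therefore correct.

*Doubling.* An *$\ell$-cluster* is a connected component of the graph joining queries at distance at most $r_\ell$. Let $N_\ell$ count the $\ell$-clusters that contain a query passing level $\ell$.

Take such a cluster, with passing query $a_k$, and let $a_j$ be its first query to open level $\ell$. The pair $(j,\ell)$ is fresh. Hence $a_j$ passes level $\ell-1$, and (2) gives $S_\ell(a_j)-S_\ell(a_k)\ge\Delta/6>1$. By (ii), $a_j$ and $a_k$ lie in different $(\ell-1)$-clusters inside the given cluster. Both pass level $\ell-1$, so $N_{\ell-1}\ge2N_\ell$.

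Since $N_0\le m<2^L$, we get $N_L=0$. The exceptional probabilities total at most $0.01$ for large $L$. ∎

The second lemma turns any convex function with moderate exponential moments into independent convex attributes.

**Lemma 2.** *There is $c_0>0$ such that the following holds for large $n$. Let $Y\ge0$ satisfy $\mathbb Ee^{2Y}\le e^K$, where $K=c_0n^{1/4}$, and let $\xi\sim\gamma_n$ be independent of $Y$. There are convex functions $g_1,\dots,g_n:\mathbb R^n\times\mathbb R\to\mathbb R$, nondecreasing in the last variable and with $g_i(0,0)<0$, such that:*

*(a) The events $\{g_i(\xi,Y)\le0\}$ are mutually independent and have probability $1/2$.*

*(b) The function $\Pi(y)=\Pr(g_i(\xi,y)\le0\text{ for all }i)$ satisfies $\Pi(y)\le\Pi(0)e^{-y/3}$ for $y\ge0$.*

*Proof.* Let $\mathbf e=(1,\dots,1)/\sqrt n$ and write $x_\perp=x-\langle x,\mathbf e\rangle\mathbf e$. Set

$$\beta=Y/\sqrt n-K,\qquad x=\xi+\beta\mathbf e,\qquad \tau=\langle x,\mathbf e\rangle/|x_\perp|.$$

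For a standard Gaussian vector, this ratio has density $p_0(\tau)=c_n(1+\tau^2)^{-n/2}$. Integrating the likelihood ratio of $x$ over the radius shows that $\tau$ has density

$$p(\tau)=p_0(\tau)e^{\Lambda(\sigma)},\qquad \sigma=\frac{\tau}{\sqrt{1+\tau^2}},\qquad \Lambda(\sigma)=\log\mathbb Ee^{\sigma\beta\chi-\beta^2/2}.$$

Here $\chi$ is the norm of an independent standard Gaussian vector in $\mathbb R^n$. Let $P$ and $P_0$ be the distribution functions of $p$ and $p_0$, and put $\theta=P_0^{-1}\circ P$.

**Step 1: derivatives of $\Lambda$.** For $|\sigma|<1$, these are the cumulants of $\beta\chi$ under the law reweighted by $e^{\sigma\beta\chi-\beta^2/2}$. The norms $\|\cdot\|_k$ below refer to this law.

Tilting $\chi$ by $e^{\lambda\chi}$ leaves it 1-strongly log-concave. Its variance is then at most $1$ and its sixth central moment is $O(1)$. Its mean $\mathfrak m(\lambda)$ satisfies $0\le\mathfrak m'\le1$ and $\sqrt{n-1}\le\mathfrak m(0)\le\sqrt n$.

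Under the reweighted law, $\chi$ given $Y$ is tilted with $\lambda=\sigma\beta$. The law of $Y$ is reweighted by $e^{v(Y)}$, where

$$v(0)=0,\qquad v'(y)=\frac{\sigma\,\mathfrak m(\sigma\beta)-\beta}{\sqrt n}\quad\text{at }\beta=\frac y{\sqrt n}-K.$$

This derivative is nonincreasing, and its absolute value is at most $3/2$ on $[0,K]$. So $v(y)\le3y/2$ for all $y\ge0$, and $v\ge-3K/2$ on $[0,K]$. Since $\Pr(Y\le K)\ge1/2$, the reweighted mean of $e^{Y/2}$ is at most $2e^{5K/2}$. It follows that $\|Y\|_6=O(K)$ and $\|\chi-\mathfrak m(-\sigma K)\|_6=O(1)$. Therefore

$$\big\|\beta\chi+K\mathfrak m(-\sigma K)\big\|_3=\big\|Y\chi/\sqrt n-K(\chi-\mathfrak m(-\sigma K))\big\|_3=O(K).$$

Uniformly in $\sigma$, we obtain

$$\Lambda'=-(1+o(1))K\sqrt n,\qquad |\Lambda''|+|\Lambda'''|\le CK^3=Cc_0^2K\sqrt n.$$

For small $c_0$ and large $n$, the function $u=-2\Lambda/n$ thus has $0<u'\le1/10$ and $|u''|,|u'''|\le u'/10$. So $F=e^u$ satisfies $F'>0$ and $|F''|,|F'''|\le F'/5$.

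**Step 2: $\theta$ is convex.** Let $\Psi(\tau)=(p(\tau)/c_n)^{-2/n}=(1+\tau^2)F(\sigma)$. Differentiation gives

$$\Psi''=2F+\sigma(1-\sigma^2)F'+(1-\sigma^2)^2F'',$$

$$\Psi'''=(1+\tau^2)^{-5/2}\big(3F'-3\sigma F''+(1-\sigma^2)F'''\big)>0.\tag{3}$$

Suppose $\theta$ is not convex. Since it is strictly increasing, there is a line $a\tau+b$ with $a>0$ such that $\theta(\tau)-a\tau-b$ takes the signs $-,+,-$ at three increasing points. The function $P(\tau)-P_0(a\tau+b)$ has the same signs and vanishes at $\pm\infty$. So its derivative takes the signs $-,+,-,+$ at four increasing points. At those points,

$$\Psi(\tau)-a^{-2/n}\big(1+(a\tau+b)^2\big)$$

takes the signs $+,-,+,-$. Its third divided difference is negative, which contradicts (3).

**Step 3: the attributes.** Because $\Lambda$ is Lipschitz, both $p$ and $p_0$ have tails of the form $\mathrm{const}\cdot|\tau|^{-n}(1+O(\tau^{-2}))$ for fixed $n$. Hence $\theta(\tau)=c_\pm\tau+O(1/|\tau|)$ as $\tau\to\pm\infty$, with $c_\pm>0$. Convexity gives $c_-\le\theta'\le c_+$ and

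$$\theta(\tau)\ge\max(c_-\tau,c_+\tau)\ge\tau\theta'(\tau).$$

Every tangent of $\theta$ thus has positive slope and an intercept in $[0,\theta(0)]$. Consequently

$$\Theta(x)=\sup_{t\in\mathbb R}\Big[\theta'(t)\langle x,\mathbf e\rangle+\big(\theta(t)-t\theta'(t)\big)|x_\perp|\Big]$$

is finite, convex, and nondecreasing along $\mathbf e$. It equals $|x_\perp|\,\theta(\langle x,\mathbf e\rangle/|x_\perp|)$ when $x_\perp\ne0$. Define the vector $g=(g_1,\dots,g_n)$ by

$$g(\xi,y)=\xi_\perp+\Theta\big(\xi+(y/\sqrt n-K)\mathbf e\big)\,\mathbf e.$$

Its coordinates are convex and nondecreasing in $y$, and $g_i(0,0)=-c_-K/\sqrt n$.

The vector $g(\xi,Y)$ is a positive multiple of $\xi_\perp/|\xi_\perp|+\theta(\tau)\mathbf e$. The two terms are independent and $\theta(\tau)$ has density $p_0$. So $g(\xi,Y)$ has a uniformly distributed direction, which proves (a).

**Step 4: decay of $\Pi$.** We have $\Pi(y)=\Pr(\xi+(y/\sqrt n-K)\mathbf e\in\mathcal C)$, where $\mathcal C$ is the convex set on which every coordinate of $x_\perp+\Theta(x)\mathbf e$ is nonpositive. So $\Pi$ is log-concave by Prékopa's theorem. It is nonincreasing and $\mathbb E\Pi(Y)=2^{-n}$, so $\Pi(0)\ge2^{-n}$.

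Since $\Lambda$ decreases, $P\ge P_0$ and $\theta(\tau)\ge\tau$. Thus $\mathcal C$ lies in the negative orthant. The part of that orthant where $\langle x,\mathbf e\rangle\ge-0.4\sqrt n$ has volume $(0.4n)^n/n!$. Any translate of $\gamma_n$ gives it mass at most $(0.4e/\sqrt{2\pi})^n\le0.44^n$. For $x=\xi-K\mathbf e$, we conclude that

$$(\log\Pi)'(0)=\frac{\mathbb E[\langle x,\mathbf e\rangle+K\mid x\in\mathcal C]}{\sqrt n}\le-0.4(1-0.88^n)+\frac K{\sqrt n}\le-\frac13.$$

Log-concavity now proves (b). ∎

**Proof of Theorem 1.** Apply Lemma 1 with $B=8^n$ and $L=\lfloor c_1n^{1/20}\rfloor$. Let $Y=f(Z)$, where both $f$ and $Z\sim\gamma_d$ are random. For small $c_1$, Lemma 2 applies to $Y$. The resulting functions $g_i$ do not depend on the realization of $f$. Consider the convex sets

$$A_i^0=\{(z,\xi):g_i(\xi,f(z))\le0\}.$$

The measure of $\bigcap_{i\in S}A_i^0$ has expectation $2^{-|S|}$. By Lemma 1(b), with probability at least $1-2^ne^{-B/3}$ it is within $e^{-B/3}$ of that value for every $S$. Call $f$ *good* if this holds together with the event in Lemma 1(c). Then $f$ is good with probability at least $0.98$. For good $f$, we make independence exact by a change that queries are unlikely to detect.

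**Weights.** For events $A_i$ whose intersection has positive probability, define weights $w_R$, for $\emptyset\ne R\subset[n]$, by

$$-\log\Pr\Big(\bigcap_{i\in S}A_i\Big)=\sum_{R:\,R\cap S\ne\emptyset}w_R\qquad(S\subset[n]).$$

Möbius inversion determines them uniquely. They add when two independent families are intersected index by index. Mutual independence with probability $q$ means that singletons have weight $-\log q$ and all other weights vanish. For good $f$, inversion shows that the weights of $(A_i^0)$ are within $4^{n+1}e^{-B/3}\le e^{-B/4}$ of these values for $q=1/2$.

**Exact independence.** Add a new block $\mathbb R^d$ of latent coordinates for each nonempty $R$. In such a block, for a unit vector $v$ and $h>0$, let

$$G_{v,h}(\zeta)=\max\Big(\frac{|\zeta|}{2\sqrt d},\ \frac{\langle v,\zeta\rangle}h\Big)-1.$$

The set $\{G_{v,h}\le0\}$ is a ball with a cap removed. The complement of the ball has measure $\delta\le e^{-d/2}$.

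Put $p_k=\exp(-3^kn^2)$ and treat the sets $R$ in decreasing order of size. If $|R|=k\ge2$, split $R$ into nonempty parts $R'$ and $R''$. Take two sets $E',E''$ of the above form in its block, each with a cap of measure $p_k$. Intersect the attributes in $R'$ with $E'$ and those in $R''$ with $E''$. This adds at most $2p_k$ to each of $w_{R'}$ and $w_{R''}$. It adds

$$\log\frac{\gamma_d(E'\cap E'')}{\gamma_d(E')\gamma_d(E'')}$$

to $w_R$, and changes no other weight. The last quantity is at least $p_k$ for identical caps, and at most $-p_k^2+\delta\le-p_k^2/2$ for opposite caps. Before this step,

$$|w_R|\le e^{-B/4}+2^{n+1}p_{k+1}\le p_k^2/2.$$

By continuity, some angle between the two caps makes $w_R=0$.

Each singleton weight is now within $p_1^2/2$ of $\log2$. One more set, with a cap of measure at most $p_1$, brings it to exactly $\log2+p_1/2$. The resulting attributes are mutually independent with probability $q=\frac12e^{-p_1/2}$, and they contain the origin. Let $s_i$ be the maximum of $g_i(\xi,f(z))$ and the functions $G_{v,h}$ attached to attribute $i$. The dimension is $D=n+2^nd\le\exp(n^{1.1})$.

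**The lower bound.** Rotate the added blocks independently and uniformly. Consider the reference run of a sampler in which all terms $\langle v,\zeta\rangle/h$ are omitted from the answers. It needs only evaluations of $f$ and does not depend on the rotations. If it makes $T\le2^{L-1}$ queries, Lemma 1(d) shows that its output has $z\in W$ with probability at most $0.01$.

Every cap has $\bar\Phi(h)\le p_1+\delta$, so $h\ge2n$. At a fixed query, its linear term exceeds $|\zeta|/(2\sqrt d)$ with probability at most $e^{-h^2/8}$, by the spherical cap bound. Given a good $f$, the true and reference runs therefore differ with probability at most $2^{n+1}Te^{-n^2/2}\le0.01$. So on some instance with good $f$, the output has $z\in W$ with probability at most $0.03$.

Under the target, $z$ has density proportional to $\Pi(f(z))$ with respect to $\gamma_d$. Lemmas 2(b) and 1(c) give

$$\nu(z\notin W)\le\frac{\Pi(0)\int_{W^c}e^{-f/3}\,d\gamma_d}{\Pi(0)\,\gamma_d(f=0)}\le0.01.\tag{4}$$

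The error is therefore at least $0.96$. ∎

## B Proof of Theorem 2

We use [13, Theorem 1.1]: if two convex sets with Gaussian barycenter zero are independent, there is a subspace $E$ such that one is invariant under translation by $E$ and the other under translation by $E^\perp$. Let $V_i$ be the orthogonal complement of the largest subspace whose translations preserve $A_i$. Then the $V_i$ are pairwise orthogonal, and $A_i$ depends only on the projection onto $V_i$.

Put $b=1/(4n)$ and $\sigma_k^2=(1-b)^k$. With independent standard Gaussian vectors $\xi_k$ and $\xi$, define

$$X_0=0,\qquad X_{k+1}=X_k+\sqrt b\,\sigma_k\xi_k,\qquad Z=X_N+\sigma_N\xi\sim\gamma_D.$$

Let $v_{k,i}(x)=\Pr(x+\sigma_k\xi\in A_i)$. By orthogonality, $v_k=\prod_iv_{k,i}$ is the probability of the joint class given $X_k=x$. Let $Q$ be the law of the chain conditioned on $Z\in\bigcap_iA_i$. It is a Markov chain whose transitions are reweighted by $r=v_{k+1}(X_{k+1})/v_k(X_k)$.

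**The sampler.** From $X_k=x$, draw $J$ candidates $x'$ from the unconditioned transition. For each candidate and each $i$, estimate $v_{k+1,i}(x')$ by the mean of $4n$ new label queries. Let $\hat v$ be the product of these $n$ estimates. Select a candidate with probability proportional to $\hat v$, or arbitrarily if all estimates vanish. After $N$ steps, output $X_N+\sigma_N\xi$.

**Error of one step.** The estimate $\hat v$ is unbiased, and

$$\mathbb E[\hat v^2\mid x']\le v_{k+1}(x')^2\,\Gamma,\qquad \Gamma=\prod_i\Big(1+\frac1{4n\,v_{k+1,i}(x')}\Big).$$

The weight $w=\hat v/v_k(x)$ has mean one. By Jensen's inequality, the selected pair $(x',w)$ has density at least $wJ/(w+J-1)$ with respect to the law of one candidate. Density $w$ would give the exact $Q$-transition. So the total variation error is at most

$$\mathbb E[w\min(1,w/J)]\le J^{-1/2}\,\mathbb Ew^{3/2}.$$

Averaging over $x$ under $Q$ and using Cauchy–Schwarz twice bounds this by $(\mathbb E_Qr\cdot\mathbb E_Q\Gamma/J)^{1/2}$.

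The projections onto the $V_i$ are independent, so $\mathbb E_Q\Gamma=\prod_i\big(1+1/(4n\gamma_D(A_i))\big)\le e$. Gaussian hypercontractivity states that $\|T_{\sqrt b}h\|_2\le\|h\|_{1+b}$, where $T_{\sqrt b}$ is the noise operator with correlation $\sqrt b$. Applied to the indicator of the joint class, it gives $\mathbb E[r^2\mid X_k]\le v_k(X_k)^{-2b}$. Hence

$$\mathbb E_Qr\le\mathbb E_Qv_k^{-2b}\le(\mathbb E_Qv_k^{-1})^{2b}\le4^{2nb}=2.$$

Coupling the sampler to the $Q$-chain step by step gives total error at most $3N/\sqrt J$ over these steps.

**Error of the output step.** This is at most

$$\mathbb E_Q[1-v_N(X_N)]\le4\sum_i\Pr(Z\in A_i,\ Z'\notin A_i),$$

where $Z'$ is a conditionally independent copy of $Z$ given $X_N$. Each $A_i$ contains the centered ball of radius $1/4$, since otherwise it would lie in a slab of measure less than $1/4$. For $0<\delta<1$, scaling gives $\gamma_D(A_i\setminus(1-\delta)A_i)\le D\delta$. By convexity, $Z\in(1-\delta)A_i$ and $|Z-Z'|\le\delta/4$ together imply $Z'\in A_i$. So each probability in the sum is at most $D\delta+4\sqrt{2D}\,\sigma_N/\delta$.

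With $\delta=\sqrt{\sigma_N}$, the error of this step is at most $28nD\sqrt{\sigma_N}$. This is at most $\varepsilon/2$ for a suitable $N=O(n\log(nD/\varepsilon))$. Taking $J=\lceil(6N/\varepsilon)^2\rceil$ gives total error at most $\varepsilon$ with $4n^2NJ$ queries. ∎

## C Proof of Theorem 3

Apply Lemma 1 with $L=\lfloor c_1(\eta n)^{1/5}\rfloor$ and $B=8^L$. By Markov's inequality, with probability at least $0.98$ the event in Lemma 1(c) holds and $\int e^{2f}d\gamma_d\le e^K$, where $K=O(L^5)$. Choose the constants so that $1\le K\le\eta n/8$. Let $a=\bar\Phi^{-1}(1/4)$ and define even convex scores on $\mathbb R^d\times\mathbb R^n$ by

$$s_i(z,\xi)=|\xi_i|+f(z)/n-a.$$

Given $z$, the labels are independent with probability $\psi(f(z)/n)$, where $\psi(y)=\Pr(|\xi_1|\le a-y)$. For $y\ge0$,

$$\tfrac12-0.8y\le\psi(y)\le\tfrac12e^{-y}.$$

Conditioning on the values of $n-1$ labels reweights $z$ by $(2\psi)^j(2-2\psi)^{n-1-j}$ for some $j$. This weight is at most $e^{1.6f}$ everywhere. It is at least $e^{-2K}$ on $\{f\le K\}$, a set of measure at least $1/2$. So the conditional mean of $e^{0.4f}$ is at most $2e^{3K}$, and that of $f$ is at most $10K$. The remaining attribute therefore has conditional probability in $[1/2-8K/n,\,1/2]\subset[1/2-\eta,\,1/2]$.

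The function $\Pi(y)=\psi(y/n)^n$ satisfies $\Pi(y)\le\Pi(0)e^{-y}$, so (4) holds. Each query needs one evaluation of $f$. By Lemma 1(d), a sampler with at most $2^{L-1}$ queries outputs $z\in W$ with probability at most $0.02$ on one of these instances. Its error there is at least $0.97$. ∎
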